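# The Price of Removing δ from Private Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitrakakis et al. showed that a posterior sample is purely differentially private when the log-likelihood is Lipschitz in the data. In their definition of $(\epsilon,\delta)$-privacy, both parameters grow linearly with the distance between datasets. We ask how far their theorem can be improved by allowing a small $\delta>0$. For the Hamming distance on $n$ records, we give three answers. For i.i.d. models on small alphabets, only a constant factor can be gained: every private posterior essentially comes from a prior on $4\epsilon$-Lipschitz likelihoods. For i.i.d. models on arbitrary alphabets, removing $\delta$ can raise the privacy loss from $n^{-1/10}$ to order $\log n$, and no further. For dependent records, it multiplies the loss by $\Theta(1+n/\log(1/\delta))$ in the worst case. The same factor is necessary and sufficient if one pays in samples instead. The last three results do not depend on the size of the alphabet or of the parameter space.

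## 1 Introduction

A Bayesian statistician who holds sensitive data may publish a sample from the posterior in place of the posterior itself. Dimitrakakis et al. (2017) proved that this is $(2L,0)$-differentially private if the prior is supported on $L$-Lipschitz log-likelihoods. Their practical recommendation is to truncate the prior until this holds.

Truncation can be costly, and the usual remedy is to allow a small failure probability $\delta$. Their framework provides for one, but in an unusual form: datasets at distance $k$ must be $(k\epsilon,k\delta)$-indistinguishable. They observe that this agrees with the standard definition when either parameter is zero. When both are positive it asks for much more, since the standard definition lets the additive term grow exponentially in $k$.

It is therefore unclear whether their $\delta$ buys anything. The classical separations between pure and approximate privacy rest on packing arguments, and those apply to their definition too. One might expect every private posterior to be a small perturbation of a Lipschitz one. We show when this is true, and determine by how much it fails otherwise.

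*Summary of setting.* We consider the following comparison.

1. A statistician chooses a model and a prior whose posterior is $(\epsilon,\delta)$-private in the above sense.
2. A second statistician must reproduce this posterior on every dataset, up to a small total variation error, using any purely private mechanism.
3. The least privacy loss that the second statistician can achieve is the *pure cost* of the posterior.

Up to a factor of two, the pure cost is the best Lipschitz constant of any model that reproduces the posterior. Its distance from $\epsilon$ thus measures how much the Lipschitz theory misses. Our contributions are as follows.

- For i.i.d. models on small alphabets, we prove that the Lipschitz assumption is necessary, so that truncating the prior is optimal up to a constant.
- For independent records, we bound the pure cost by $O(\epsilon+\log n)$. We construct an i.i.d. model that attains this bound while $\epsilon$ and $\delta$ both tend to zero.
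- For arbitrary models, we determine the worst pure cost up to a constant. As a consequence, standard approximate privacy collapses to pure privacy at $\delta=2^{-\Theta(n)}$, even for $\epsilon$ of order $1/n$.
- We determine how many more i.i.d. samples are needed to remove $\delta$ while keeping $\epsilon$ fixed.

*Paper organisation.* Section 2 gives the setting. Section 3 states the upper bounds, and Section 4 the examples that match them. Section 5 treats sample size, and Section 6 discusses related work. Proofs of the main results are in Appendix A, and proofs for the examples are in Appendix B.

## 2 Problem Setting

### 2.1 Definitions and Notation

Datasets are elements of $\mathcal X^n$, where $\mathcal X$ is a finite alphabet of any size, and $\rho$ is the Hamming distance. A *mechanism* $P$ assigns to each dataset $x$ a distribution $P_x$ on a measurable space $\Theta$. We write $f_x$ for its density with respect to a common measure, which we omit from integrals.

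A model with likelihood $p_\theta(x)$ and prior $\xi$ has marginal $\phi(x)=\int p_\theta(x)\,d\xi(\theta)$, which we assume is positive. Posterior sampling is the mechanism with density $f_x(\theta)=p_\theta(x)/\phi(x)$ relative to $\xi$.

**Definition 1 (Dimitrakakis et al., 2017).** A mechanism is *$(\epsilon,\delta)$-private* if, for all datasets $x,y$ and events $B$,
$$P_x(B)\le e^{\epsilon\rho(x,y)}P_y(B)+\delta\rho(x,y).$$

The standard definition requires this only when $\rho(x,y)=1$. We call that the *neighbourhood definition*.

**Definition 2.** Mechanisms $P$ and $Q$ are *$\gamma$-close* if $|P_x(B)-Q_x(B)|\le\gamma$ for all $x$ and $B$. The *pure cost* $\kappa_\gamma(P)$ is the infimum of those $\lambda$ for which $P$ is $\gamma$-close to a $(\lambda,0)$-private mechanism.

### 2.2 The Lipschitz Assumptions

Let $\Theta_L$ be the set of $\theta$ for which $x\mapsto\ln p_\theta(x)$ is $L$-Lipschitz. Densities may be taken relative to any dominating measure on datasets. Dimitrakakis et al. consider two assumptions.

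- **Assumption 1.** $\Theta=\Theta_L$.
- **Assumption 2.** $\xi(\Theta_L)\ge1-e^{-c(L-L_0)}$ for all $L\ge L_0$.

Both bound the pure cost. Under the first, their theorem gives $\kappa_0\le2L$. Under the second, their bounds involve $C=\sup_{x,\theta}p_\theta(x)/\phi(x)$. Every posterior puts mass at most $Ce^{-c(L-L_0)}$ outside $\Theta_L$, so truncating the prior gives
$$\kappa_\gamma\le 2L_0+2c^{-1}\ln(C/\gamma).$$

Conversely, every mechanism $Q$ is a posterior. Take $\xi$ to be the average of the $Q_x$, and set $p_\theta(x)=(dQ_x/d\xi)(\theta)$, which is a density relative to the uniform distribution on datasets. If $Q$ is $(\lambda,0)$-private, this model satisfies Assumption 1 with $L=\lambda$, after a null set is discarded. A lower bound on the pure cost therefore limits what either assumption can certify, however the model is rewritten.

### 2.3 Summary of Results

Throughout, let
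$$K=1+\frac{n}{\ln(1/\delta)}.$$
For large $n$ and $\delta\le n^{-3}$, the largest value of $\kappa_{1/3}$ among $(\epsilon,\delta)$-private posteriors is as follows.

| Model | Worst pure cost | Range |
|---|---|---|
| i.i.d., at most $1/(9n\delta)$ symbols | at most $8\epsilon$ | $\epsilon\ge1/n$ |
| i.i.d., any alphabet | $\Theta(\log n)$ | $n^{-1/10}\le\epsilon\le1$ and $\delta\ge e^{-n^{1/10}}$ |
| arbitrary | $\Theta(\epsilon K)$ | $\epsilon\ge400/n$ |

## 3 From Approximate to Pure Privacy

We begin with a converse to the theorem of Dimitrakakis et al. Here the likelihood does not need to be changed.

**Theorem 3 (Small alphabets).** Suppose that the posterior of an i.i.d. model is $(\epsilon,\delta)$-private, with $\epsilon\ge1/n$. Then, for a suitable dominating measure on $\mathcal X$,
$$\xi(\Theta_{4\epsilon}\mid x)\ge1-3n|\mathcal X|\delta\qquad\text{for every }x.$$
Hence, if $3n|\mathcal X|\delta<1$, restricting the prior to $\Theta_{4\epsilon}$ gives an $(8\epsilon,0)$-private posterior that is $3n|\mathcal X|\delta$-close to the original.

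For large alphabets this says nothing, because each parameter may be sensitive to a different rare symbol. We instead enclose the density between two envelopes and fit a log-Lipschitz function between them.

**Lemma 4.** Suppose that, for all datasets $x,y$,
$$0\le a_x\le f_x\le b_x,\qquad \int(b_x-a_x)\le\gamma<1,\qquad a_y\le e^{\lambda\rho(x,y)}b_x.$$
Then $P$ is $\gamma$-close to a $(2\lambda,0)$-private mechanism.

The next two theorems follow from different choices of envelope.

**Theorem 5 (Independent records).** Suppose that $p_\theta(x)=\prod_ip_{\theta,i}(x_i)$ and that the posterior $P$ is $(\epsilon,\delta)$-private, with $6n\delta<1$. Then
$$\kappa_{6n\delta}(P)\le8\epsilon+2\ln(8n).$$

**Theorem 6 (Arbitrary models).** Let $P$ be $(\epsilon,\delta)$-private, and let $m\in\{1,\dots,n\}$ satisfy $2^mn\delta<1$. Then $P$ is $2^mn\delta$-close to a $(4\epsilon\lceil n/m\rceil,0)$-private mechanism. In particular, if $n\ge2$ and $\delta\le n^{-3}$, then $\kappa_{\delta^{1/3}}(P)=O(\epsilon K)$.

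## 4 Examples Attaining the Bounds

### 4.1 Shared Secrets

Both examples solve the same task. Fix integers $1\le r\le n$ and $M\ge2$, and let $\mathcal T$ be the family of $r$-element subsets of $[n]$. A record is a pair $(i,w)$, consisting of a *label* $i\in[n]$ and a *table* $w:\mathcal T\to[M]$.

A function $s:\mathcal T\to[M]$ assigns a secret to each group. Individual $i$ knows the secrets of the groups to which it belongs: $s_i(T)=s(T)$ if $i\in T$, and $s_i(T)=1$ otherwise. The *planted* dataset is
$$z^s=\big((1,s_1),\dots,(n,s_n)\big).$$
A mechanism *succeeds* if its output names a pair $(T,v)$ with $v=s(T)$. It may choose $T$ freely.

**Lemma 7.** Fix labels $i_1,\dots,i_N$ such that each $T\in\mathcal T$ contains at most $k$ of them, counted with multiplicity. Suppose that a $(\lambda,0)$-private mechanism, given the records $(i_a,s_{i_a})_{a\le N}$ for uniformly random $s$, succeeds with probability at least $1/2$. Then $\lambda k\ge\ln(M-1)$.

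For planted datasets we may take $k=r$. Therefore
$$\kappa_{1/3}(P)\ge\frac{\ln(M-1)}r\quad\text{if $P$ succeeds with probability at least $0.9$ on every $z^s$.}\tag{1}$$

### 4.2 Dependent Records

Given $\epsilon\ge400/n$ and $\delta\in(0,1)$, set
$$r=\min\{n,\lceil\log_2(1/\delta)\rceil\},\qquad M=1+\lfloor e^{\epsilon n/64}/9\rfloor,$$
and define
$$\chi(x)=\epsilon\Big(\frac n{32}-\min_s\rho(x,z^s)\Big)_+.$$
Let $v_T(x)$ be the most frequent entry at $T$ among the tables in positions $i\in T$, with ties going to the smallest value.

The mechanism draws $T$ uniformly from $\mathcal T$. It then draws $v\in[M]$, giving weight $e^{\chi(x)}$ to $v_T(x)$ and weight $1$ to every other value. It outputs $\theta=(T,v)$. By Section 2.2, this is posterior sampling in a finite model.

**Theorem 8.** This mechanism is $(\epsilon,\delta)$-private, and $\kappa_{1/3}\ge\epsilon n/(128r)$.

Thus Theorem 6 is tight. Together, the two theorems also settle a question about the standard definition.

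**Corollary 9.** Let $400/n\le\epsilon\le1$, and consider the mechanisms, over all finite alphabets, that satisfy the neighbourhood definition with parameters $(\epsilon,\delta)$.

1. If $\delta\le e^{-3n}$, each is $n(2/e^2)^n$-close to a $(4\epsilon,0)$-private mechanism.
2. If each has $\kappa_{1/3}\le A\epsilon$, then $\delta\le2^{1-n/(128A)}$.

Packing bounds already apply when $\delta$ is about $e^{-\epsilon n}/n$. For small $\epsilon$, the true threshold is far lower.

### 4.3 Independent and Identically Distributed Records

The previous example computes a majority and a distance. Neither operation is available to a likelihood that sees one record at a time. Nevertheless, ordinary Bayesian updating can solve the same task.

**Theorem 10.** For every sufficiently large $n$, there is a finite i.i.d. model and a prior whose posterior is $(n^{-1/10},e^{-n^{1/10}})$-private and has $\kappa_{1/3}\ge\frac1{10}\ln n$.

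We specify weights $\omega(\theta)$ and nonzero functions $g_\theta:\mathcal X\to[0,\infty)$. Put $G_\theta=\sum_ug_\theta(u)$. The i.i.d. model $p_\theta=g_\theta/G_\theta$, with prior proportional to $\omega(\theta)G_\theta^n$, has posterior proportional to
$$W_x(\theta)=\omega(\theta)\prod_{i=1}^ng_\theta(x_i).$$
Our functions have the form
$$g_\theta(u)=t_\theta(u)\,\mathbb I\{u\text{ does not veto }\theta\},$$
where the *tilt* $t_\theta$ is close to $1$. The constants are
$$r=\lceil n^{1/10}\rceil,\quad M=1+\lceil n^{r/10}\rceil,\quad \alpha=\frac{n^{-1/10}}7,\quad \beta=\frac{\alpha^2}{24r},\quad \eta=n^{-1/8}.$$

*Tokens.* For a record $u=(i,w)$ and a label $j\ne i$, the token $\tau_j(u)$ consists of the unordered pair $\{i,j\}$ and the restriction of $w$ to the groups containing both labels. Records $u,u'$ with distinct labels $i,j$ *agree* if $\tau_j(u)=\tau_i(u')$.

*Null parameters.* These are the vectors $\sigma\in\{\pm1\}^n$, with equal weights summing to $1/(20M)$. Their tilt is $t_\sigma(i,w)=1+\alpha\sigma_i$. They are never vetoed.

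*Active parameters.* These are the tuples $\theta=(T,v,h,h',\pi)$, with equal weights summing to $(1+\beta^2)^{-\lfloor n/2\rfloor}$. Here $T\in\mathcal T$ and $v\in[M]$, the maps $h,h'$ send tokens to $\{\pm1\}$, and $\pi$ is a matching of $[n]$ with $\lfloor n/2\rfloor$ edges. For a record $u$ with label $j$,
$$t_\theta(u)=\big(1+\beta h'(\tau_{\pi(j)}(u))\big)\prod_{i\in T}\big(1+\beta h(\tau_i(u))\big).$$
The first factor is omitted if $j$ is unmatched, and the product is omitted if $j\in T$.

A record $u=(i,w)$ with $i\in T$ is *recognised* by $\theta$ if
$$\sum_{j\notin T}h(\tau_j(u))\ge\beta(n-r-2\eta n).$$
It *vetoes* $\theta$ if it is recognised and $w(T)\ne v$. Records with labels outside $T$ never veto.

Vetoes remove wrong guesses of the secret. If every record could veto, a single forged record could remove an $r/n$ fraction of the posterior, which is far more than $\delta$. To prevent this, the records outside $T$ leave a faint imprint on $h$, and a record is recognised only if it agrees with most of them. Its veto then almost always repeats that of another member of $T$. When the dataset is too inconsistent for this argument, the posterior moves to the null parameters.

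## 5 Trading off Samples and Privacy

A statistician may prefer to keep $\epsilon$ and collect more data. Say that a mechanism $Q$ on $N$ records *simulates* $P$ with error $\gamma$ if, for every distribution on $\mathcal X$, their output laws on i.i.d. inputs are within total variation $\gamma$.

**Theorem 11.** Let $n$ be large, $10^4/n\le\epsilon\le1$ and $\delta\le n^{-9}$.

1. Every $(\epsilon,\delta)$-private mechanism on $n$ records can be simulated with error $O(1/n)$ by an $(\epsilon,0)$-private mechanism on $O(nK)$ records.
2. If $\ln(1/\delta)=o(n)$, there is such a mechanism for which every $(\epsilon,0)$-private simulation with error $1/3$ needs $\Omega(nK)$ records.

The separation therefore persists on randomly sampled data, where it is quadratic up to the factor $\ln(1/\delta)$.

## 6 Discussion

Within Definition 1, the Lipschitz condition of Dimitrakakis et al. is necessary up to a constant for i.i.d. models on small alphabets. Outside that class, it can miss almost all the privacy that a posterior has. More generally, protecting every group of $k$ records at level $k\epsilon$, with negligible failure probability, does not make a mechanism close to a purely $O(\epsilon)$-private one.

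### 6.1 Related Work

*Posterior sampling.* Wang et al. (2015) obtained pure privacy from bounded log-likelihoods. Minami et al. (2016), Geumlek et al. (2017), Gopi et al. (2022) and Zhou and Liu (2026) obtained relaxed guarantees from convexity, conjugacy or posterior concentration. These guarantees concern neighbouring datasets. Theorem 3 shows that, on small alphabets, their gains over truncation cannot extend to Definition 1.

*Pure and approximate privacy.* Packing arguments (Hardt and Talwar, 2010) underlie the separations of De (2012) and Beimel et al. (2013). Steinke and Ullman (2016) interpolate between the two notions for marginals. The usual packing bound survives under Definition 1: if $J$ datasets within distance $k$ of a common dataset give probability $1/2$ to disjoint events, then $J(1/2-k\delta)\le e^{\epsilon k}$. Lemma 7 is also a counting argument, but it sums over many events that may each have probability below $\delta$.

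*Removing δ.* The folklore conversion (Huang and Canonne, 2022, Lemma 3.2) and the method of Lin et al. (2025) need $\delta$ to be small in terms of the size or dimension of the output space. Passing through replicability (Bun et al., 2023) and then applying pure private selection also depends on the output space. Bun et al. (2018) remove $\delta$ in the local model. Bun and Steinke (2016) convert concentrated privacy to pure privacy for mean estimation at quadratic cost. To our knowledge, tight bounds in terms of $n$, $\epsilon$ and $\delta$ alone were not previously known.

*Metric privacy.* Privacy under a metric was developed by Chatzikokolakis et al. (2013). Another approximate version replaces $\delta\rho(x,y)$ by $\delta$; see Imola et al. (2024). For the Hamming distance that version is stronger than Definition 1, so our upper bounds apply to it. The proofs show that both examples satisfy it as well.

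*Techniques.* Lemma 4 uses the extension formula of McShane (1934), followed by normalisation as in Borgs et al. (2018). Comparing a dataset with its sub-datasets is familiar from work on Lipschitz extensions (Raskhodnikova and Smith, 2016). The first example combines randomised response (Warner, 1965) with a distance test in the spirit of Dwork and Lei (2009).

### 6.2 Future Directions

Our conversions are not computationally efficient, and our examples are designed to be extremal and use very large alphabets. We do not know the smallest alphabet that permits a separation, or the worst pure cost of i.i.d. models for $\epsilon$ well below $n^{-1/10}$. It would also be useful to locate bounded-degree Bayesian networks between Theorems 5 and 6.

## Appendix A. Proofs of Main Results

If $P$ is $(\epsilon,\delta)$-private and $\rho(x,y)\le k$, then
$$\int(f_x-e^{\epsilon k}f_y)_+\le\delta k.\tag{2}$$
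It follows that
$$P_x(f_x>2e^{\epsilon k}f_y)\le2\delta k,\qquad P_x(f_y>2e^{\epsilon k}f_x)\le\delta k.\tag{3}$$
Indeed, $f_x-e^{\epsilon k}f_y\ge f_x/2$ on the first event, and $f_y-e^{\epsilon k}f_x\ge f_x$ on the second.

Fix a symbol $o\in\mathcal X$. For $S\subseteq[n]$, let $x^S$ be $x$ with the records in $S$ replaced by $o$. If $x$ and $y$ coincide outside $S$, then $x^S=y^S$.

**Proof of Theorem 3.** For $u\in\mathcal X$, write $\mathbf u=(u,\dots,u)$ and $\nu(u)=\phi(\mathbf u)^{1/n}$. Relative to $\nu$, one record has density $\tilde p_\theta(u)=p_\theta(u)/\nu(u)$. Moreover, $f_{\mathbf u}(\theta)=\tilde p_\theta(u)^n$.

Apply (3) with $k=n$ to $x$ and each $\mathbf u$, noting that $2e^{\epsilon n}\le e^{2\epsilon n}$. With $P_x$-probability at least $1-3n|\mathcal X|\delta$,
$$|n\ln\tilde p_\theta(u)-\ln f_x(\theta)|\le2\epsilon n\qquad\text{for all }u.$$
For such $\theta$ we have $|\ln\tilde p_\theta(u)-\ln\tilde p_\theta(u')|\le4\epsilon$ for all $u,u'$, so $\theta\in\Theta_{4\epsilon}$. Restricting the prior conditions the posterior on this set, and Assumption 1 then gives $(8\epsilon,0)$-privacy. ∎

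**Proof of Lemma 4.** Let $g_x=\max_ye^{-\lambda\rho(x,y)}a_y$. Then $a_x\le g_x\le b_x$, and the triangle inequality gives $g_x\le e^{\lambda\rho(x,y)}g_y$. The integrals $Z_x=\int g_x$ satisfy the same inequality, so the densities $g_x/Z_x$ are $(2\lambda,0)$-private.

Also $\|g_x-f_x\|_1\le\gamma$, and hence $|Z_x-1|\le\gamma$. Therefore $\|g_x/Z_x-f_x\|_1\le2\gamma$. ∎

**Proof of Theorem 5.** Put $w=2e^\epsilon$, and let
$$G_x=\{\theta: f_x>0\text{ and }w^{-1}\le f_{x^{\{i\}}}/f_x\le w\text{ for all }i\}.$$
By (3), $P_x(G_x)\ge1-3n\delta$.

Fix a nonempty set $S$. Since the likelihood is a product, there is a constant $c_{x,S}$, independent of $\theta$, such that
$$\frac{f_{x^S}}{f_x}=c_{x,S}\prod_{i\in S}\frac{f_{x^{\{i\}}}}{f_x}\qquad\text{wherever }f_x>0.$$
By (3) and $5n\delta<1$, some point of $G_x$ satisfies $f_{x^S}/f_x\ge\frac12e^{-\epsilon|S|}\ge w^{-|S|}$. Evaluating the identity at that point gives $c_{x,S}\ge w^{-2|S|}$. Consequently $a_x=f_x\mathbb I_{G_x}$ satisfies
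$$a_x\le w^{3|S|}f_{x^S}\qquad\text{for every }S.$$

For the upper envelope, take $b_x=\max_S(ne^\epsilon)^{-|S|}f_{x^S}$. The empty set gives $b_x\ge f_x$. By (2),
$$\int(b_x-f_x)\le\sum_{S\ne\emptyset}n^{-|S|}\int(f_{x^S}-e^{\epsilon|S|}f_x)_+\le\delta\sum_{k\ge1}\binom nk\frac k{n^k}\le e\delta.$$
Thus $\int(b_x-a_x)\le6n\delta$. If $x$ and $y$ differ exactly on $S$, then
$$a_y\le w^{3|S|}f_{y^S}=w^{3|S|}f_{x^S}\le(8ne^{4\epsilon})^{|S|}b_x.$$
Lemma 4 applies with $\lambda=4\epsilon+\ln(8n)$. ∎

**Proof of Theorem 6.** Partition $[n]$ into $m$ blocks of size at most $\lceil n/m\rceil$. Let $H$ range over the $2^m$ unions of blocks, and define
$$a_x=\min_He^{\epsilon|H|}f_{x^H},\qquad b_x=\max_He^{-\epsilon|H|}f_{x^H}.$$
The empty union gives $a_x\le f_x\le b_x$. By (2), each of $\int(f_x-a_x)$ and $\int(b_x-f_x)$ is at most $\delta\sum_H|H|=2^{m-1}n\delta$.

Given $x$ and $y$, let $H$ be the union of the blocks in which they differ. Then $|H|\le\lceil n/m\rceil\rho(x,y)$, and
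$$a_y\le e^{\epsilon|H|}f_{y^H}=e^{\epsilon|H|}f_{x^H}\le e^{2\epsilon|H|}b_x.$$
Lemma 4 gives the first claim. For the second, take $m=\min\{n,\lfloor\frac13\log_2(1/\delta)\rfloor\}$. ∎

**Proof of Corollary 9.** Iterating the neighbourhood inequality gives Definition 1 with parameters $(\epsilon,e^{\epsilon n}\delta)$. The first claim is then Theorem 6 with $m=n$. For the second, Theorem 8 forces $\lceil\log_2(1/\delta)\rceil\ge n/(128A)$. ∎

**Proof of Theorem 11, part 1.** Let $\gamma=\delta^{1/3}\le n^{-3}$. Theorem 6 gives a $(\lambda,0)$-private mechanism that is $\gamma$-close to $P$, with $\lambda=O(\epsilon K)$. We may take its densities $q_x$ to be positive and to satisfy the privacy inequality pointwise. For neighbouring $x,y$, closeness to $P$ gives
$$\int(q_x-e^\epsilon q_y)_+\le\delta+(1+e^\epsilon)\gamma\le5\gamma.\tag{4}$$

Let $t=\lceil8\lambda/\epsilon\rceil=O(K)$, and arrange $nt$ records in an $n\times t$ array $z$. Each $J\in[t]^n$ selects a dataset $z_J=(z_{i,J_i})_i$. Let $U$ be the uniform distribution on $[t]^n$, and put
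$$\bar q_z=\mathbb E_U\,q_{z_J},\qquad \bar q_z^{\,ij}=\mathbb E_U[q_{z_J}\mid J_i=j].$$
The mechanism with densities $\bar q_z$ simulates $P$ with error $\gamma$. It remains to approximate it by an $(\epsilon,0)$-private mechanism.

Let $\mathcal C$ be the set of distributions $\pi$ on $[t]^n$ with $\pi(J_i=j)\le4/t$ for all $i,j$. Define
$$\ln a_z(\theta)=\max_{\pi\in\mathcal C}\big\{\mathbb E_\pi\ln q_{z_J}(\theta)-\mathrm{KL}(\pi\|U)\big\}.$$
Changing one record changes each objective by at most $4\lambda/t\le\epsilon/2$. Hence $\ln a_z$ is $(\epsilon/2)$-Lipschitz in $z$.

By the Gibbs variational principle, the unconstrained maximum is $\ln\bar q_z$, attained at $\pi(J)\propto q_{z_J}$. This maximiser has marginals $\bar q_z^{\,ij}/(t\bar q_z)$. Thus $a_z\le\bar q_z$, with equality unless $\bar q_z^{\,ij}>4\bar q_z$ for some $i,j$.

Couple $J$ with the vector obtained by resetting $J_i$ to $j$. Convexity and (4) give
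$$\int\bar q_z\,\mathbb I\{\bar q_z^{\,ij}>4\bar q_z\}\le\int(\bar q_z^{\,ij}-e^\epsilon\bar q_z)_+\le5\gamma.$$
Therefore $\int(\bar q_z-a_z)\le5nt\gamma=O(1/n)$. Lemma 4, with $b_z=\bar q_z$ and Lipschitz constant $\epsilon/2$, completes the proof. ∎

## Appendix B. Proofs of Examples

**Proof of Lemma 7.** Let $q_s(T,v)$ be the probability of naming $(T,v)$, and let $p=\mathbb E_s\sum_Tq_s(T,s(T))$. Write $s'$ for $s$ with its value at $T$ changed to $v$. The two inputs differ in at most $k$ records, so
$$q_s(T,v)\ge e^{-\lambda k}q_{s'}(T,s'(T)).$$
Sum over $T$ and $v\ne s(T)$, and average over $s$. Each pair $(s',T)$ arises exactly $M-1$ times. Hence $1-p\ge e^{-\lambda k}(M-1)p$, and $p\ge1/2$ gives the claim. ∎

**Proof of Theorem 8.** For any set $A$ of at most $n/16$ positions,
$$\Pr(|T\cap A|\ge r/2)\le2^r16^{-r/2}=2^{-r}.\tag{5}$$
If $r=n$, this probability is zero. In either case it is at most $\delta$.

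Given $T$, each value $v$ has probability $e^\chi/(e^\chi+M-1)$ or $1/(e^\chi+M-1)$. The logarithms of both expressions are 1-Lipschitz in $\chi$. As $\chi$ ranges over $[0,\epsilon n/32]$, all these probabilities lie within a factor $e^{\epsilon n/32}$ of one another. Privacy therefore holds with no additive term if $\rho(x,y)\ge n/32$. It also holds if $\chi(x)=\chi(y)=0$, since both outputs are then uniform.

In the remaining case, $x$ and $y$ both coincide with some planted dataset outside a set $A$ of at most $n/16$ positions. If $|T\cap A|<r/2$, then $v_T(x)=v_T(y)$. For such $T$, the ratio of output probabilities is at most $e^{|\chi(x)-\chi(y)|}\le e^{\epsilon\rho(x,y)}$. The other groups $T$ have total probability at most $\delta$. This proves privacy.

If $\rho(x,z^s)\le n/64$, then $e^{\chi(x)}\ge9(M-1)$. By (5), the success probability is at least $0.9-2^{-r}$, and it is at least $0.9$ when $x=z^s$. Finally, $\epsilon n\ge400$ gives
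$$M-1\ge e^{\epsilon n/64}/18\ge e^{\epsilon n/128}.$$
The bound follows from (1). ∎

**Proof of Theorem 10.** Put
$$\zeta=\exp(-\beta^2\eta^2n/32),\qquad \delta_0=20M\big(\zeta+(7\eta)^r\big).$$
We have $\ln(1/\zeta)=\Omega(n^{3/20})$, $\ln M=O(n^{1/10}\ln n)$ and $M(7\eta)^r\le3(7n^{-1/40})^r$. For large $n$, therefore,
$$n\delta_0\le e^{-n^{1/10}}\le\tfrac12,\qquad 2\delta_0\le\alpha,\qquad 4\le r\le\eta n.$$

The main task is to prove that, for every dataset $x$ and every record $u$,
$$P_x(u\text{ vetoes }\theta)\le\delta_0.\tag{6}$$
Steps 1 to 4 establish (6). Steps 5 and 6 deduce the theorem.

*Step 1: regular datasets.* Call $x$ *regular* if each label occurs once. The posterior ignores order, so we may assume that $x_j$ has label $j$. Let $\mu_x$ be the measure $\omega(\theta)\prod_jt_\theta(x_j)$ on active parameters. It ignores vetoes.

The tilt factorises into a function of $(T,h)$ and a function of $(\pi,h')$. The first averages to $1$ for each $T$, because it involves distinct tokens. In the second, a matched pair contributes an average of $1+\beta^2$ if its records agree, and $1$ otherwise. The total mass of $\mu_x$ is thus
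$$\Gamma(x)=\mathbb E_\pi(1+\beta^2)^{-D}\le1,$$
where $D$ counts the disagreeing pairs in a uniformly random matching.

Under $\mu_x/\Gamma(x)$, the pair $(T,v)$ is uniform. Given $(T,v)$, the values of $h$ are independent. They have mean $\beta$ at the tokens $\tau_i(x_j)$ with $i\in T$ and $j\notin T$, and mean zero elsewhere.

For a record $u$ with label $i$, let $d(u)$ be the number of $j\ne i$ for which $x_j$ disagrees with $u$. Given $(T,v)$ with $i\in T$, the recognition statistic is a sum of $n-r$ independent signs. Its mean is $\beta$ times the number of records outside $T$ that agree with $u$. This mean is at least $\beta\eta n$ above the threshold if $d(u)\le\eta n$, and at least $\beta\eta n$ below it if $d(u)\ge4\eta n$. Hoeffding's inequality gives
$$\begin{aligned}
d(u)\le\eta n&\implies\Pr(u\text{ is not recognised}\mid T,v)\le\zeta,\\
d(u)\ge4\eta n&\implies\Pr(u\text{ is recognised}\mid T,v)\le\zeta.
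\end{aligned}\tag{7}$$

*Step 2: inconsistent datasets have little active mass.* Call a label $j$ *bad* if $d(x_j)>\eta n$. Suppose that at least $\eta n$ labels are bad.

Expose the matching by repeatedly choosing an unexposed bad label and revealing its partner, if it has one. Before each of the first $\lfloor\eta n/4\rfloor$ steps, fewer than $\eta n/2$ labels have been exposed. Each other unexposed label is the partner with probability at least $1/n$. The step therefore reveals a disagreement with conditional probability at least $\eta/2$. Hence
$$\Gamma(x)\le(1-\eta\beta^2/4)^{\lfloor\eta n/4\rfloor}\le\zeta.$$

*Step 3: vetoes are redundant.* Let $x$ be regular, let $J$ be a set of at most $\eta n$ labels, and let $u=(i,w)$ be any record. Let $E$ be the event that $u$ vetoes $\theta$ but no $x_j$ with $j\notin J$ does. We claim that
$$\mu_x(E)\le\zeta+(7\eta)^r.\tag{8}$$

This follows from Step 2 if at least $\eta n$ labels are bad, and from (7) if $d(u)\ge4\eta n$. Otherwise, let $A$ consist of $i$, the labels in $J$, the bad labels, and the labels of records that disagree with $u$. Then $|A|\le7\eta n$, so $T\subseteq A$ has probability at most $(7\eta)^r$.

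For each other $T$ containing $i$, choose $j\in T\setminus A$. The record $x_j$ agrees with $u$, so its entry at $T$ is $w(T)$. On $E$, we have $w(T)\ne v$ and $x_j$ does not veto. Thus $x_j$ is not recognised. Since $j$ is not bad, this has conditional probability at most $\zeta$ by (7). This proves (8).

*Step 4: arbitrary datasets.* Suppose that label $i$ occurs $m_i$ times in $x$, and that $k=\sum_i(m_i-1)_+$ labels are missing. For a uniform sign $\sigma$ and $m\ge1$, Jensen's inequality under the weights $(1+\alpha\sigma)/2$ gives
$$\mathbb E(1+\alpha\sigma)^m\ge(1+\alpha^2)^{m-1}.$$
The null parameters therefore have total $W_x$-mass at least $e^{\alpha^2k/2}/(20M)$. In particular, the posterior is always defined.

Replace the $k$ surplus records by arbitrary records carrying the missing labels. Call the resulting regular dataset $x'$, and let $J$ be the set of missing labels. For active $\theta$ and any records $u,u'$,
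$$\frac{t_\theta(u)}{t_\theta(u')}\le\Big(\frac{1+\beta}{1-\beta}\Big)^{r+1}\le e^{6\beta r}=e^{\alpha^2/4}.\tag{9}$$
A parameter with $W_x(\theta)>0$ is not vetoed by any $x'_j$ with $j\notin J$. With $E$ defined for $x'$, $J$ and $u$, it follows that
$$P_x(u\text{ vetoes }\theta)\le20Me^{-\alpha^2k/4}\mu_{x'}(E).$$
If $k\le\eta n$, apply (8). If $k>\eta n$, use $\mu_{x'}(E)\le1$ and $e^{-\alpha^2\eta n/4}\le\zeta$. Both cases give (6).

*Step 5: privacy.* By (9) and the form of the null tilts, $t_\theta(u)/t_\theta(u')\le e^{3\alpha}$ for all parameters and records.

Let $\rho(x,y)=k$, and let $V$ be the set of parameters vetoed by no record of $y$. Applying (6) to the $k$ new records gives $P_x(V)\ge1-k\delta_0$. On $V$ we have $W_x\le e^{3\alpha k}W_y$.

Write $Z_x=\sum_\theta W_x(\theta)$. The same two facts, with $x$ and $y$ exchanged, give $(1-k\delta_0)Z_y\le e^{3\alpha k}Z_x$. For every event $B$, therefore,
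$$P_x(B)\le\frac{e^{6\alpha k}}{1-k\delta_0}P_y(B)+k\delta_0\le e^{7\alpha k}P_y(B)+k\delta_0.$$
Since $7\alpha=n^{-1/10}$ and $k\delta_0\le e^{-n^{1/10}}$, the posterior has the stated privacy.

*Step 6: success.* In a planted dataset all records agree, so $\Gamma(z^s)=1$. Active parameters with $v=s(T)$ are never vetoed, and have total mass $1/M$. Those with $v\ne s(T)$ survive only if the first member of $T$ is not recognised. By (7), their mass is at most $\zeta\le1/(20M)$. The null parameters have mass $1/(20M)$.

A posterior sample thus succeeds with probability at least $10/11$. By (1), $\kappa_{1/3}\ge\ln(M-1)/r\ge\frac1{10}\ln n$. ∎

**Proof of Theorem 11, part 2.** Take the mechanism of Section 4.2 with $n_0=\lfloor n/10\rfloor$ records and parameters $(\epsilon/2,\delta/2)$. It has $r=\lceil\log_2(2/\delta)\rceil=o(n)$ and $\ln(M-1)\ge\epsilon n_0/256$.

Given $n$ records, place the first one with label $i$ in position $i$, using a fixed record if there is none, and run this mechanism. Changing one input changes at most two positions. The resulting mechanism $P$ is therefore $(\epsilon,\delta)$-private.

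Draw the inputs uniformly and independently from the records of $z^s$. The expected number of missing labels is at most $e^{-10}n_0$. By Markov's inequality, more than $n_0/64$ are missing with probability below $0.003$. By the proof of Theorem 8, $P$ succeeds with probability at least $0.89$. Any simulation with error $1/3$ succeeds with probability at least $0.55$.

Put $k=n_0/300$, and suppose that an $(\epsilon,0)$-private simulation uses $N\le kn_0/(6r)$ records. For each $T$, the number of sampled labels in $T$ is binomial with mean at most $k/6$. By the Chernoff bound, it exceeds $k$ with probability at most $2^{-k}$. There are $\binom{n_0}r=e^{o(n)}$ groups, so with probability $1-o(1)$ no group receives more than $k$ labels.

Take $s$ uniformly at random. The labels are independent of $s$, so some label sequence with this property has success probability at least $1/2$. Lemma 7 gives $\epsilon k\ge\epsilon n_0/256$, a contradiction. Hence $N>n_0^2/(1800r)=\Omega(nK)$. ∎
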